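\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\lin}{\mathrm{lin}}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{exone}{Example 1 (continued)}
\newtheorem*{extwo}{Example 2 (continued)}

\title{Designs for additive exposure models and the value of the linear-in-means assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additive exposure model on a network, a unit's outcome is a sum of arbitrary functions of its numbers of treated neighbors of each type. The linear-in-means model also requires these functions to be linear. We ask how much precision the extra assumption buys when the experimenter chooses the design. We measure precision by the second moment of the weights of a linear unbiased estimator, which governs its integrated variance. Under a Bernoulli design, the gain is exponential in the degree. We show that on every network with degrees at most $D$ and a fixed number of types, any design for the linear-in-means model can be turned into a design for the additive model while losing a factor of only $O(\log^2 D)$. This order is optimal, and for two types the largest possible loss is $(1+o(1))\log^2 D$. When each model is instead judged on its hardest network, the loss tends to $\pi^2/4$. The estimator attaining this constant is an average of monotonic atomic estimators, and on some networks every design is exponentially worse if intermediate exposures are discarded.
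\end{abstract}

\section{Introduction}

In many experiments a treatment spills over along several kinds of ties, such as friendship and work, and the researcher wants the effect carried by one of them. A common approach is to assume that outcomes are linear in the treated fraction of each kind of neighbor. Any variation in these fractions can then be extrapolated to the effect of treating all of a unit's friends. However, linearity rules out thresholds and diminishing returns.

\citet{kung} study a weaker assumption, additivity, under which the effects of different exposure components add up but are otherwise arbitrary. They observe that exposures which do not appear in the estimand can then be chained together into unbiased estimators. They hold the design fixed, and under the Bernoulli design of their simulations every linear unbiased estimator has weights whose second moment is exponential in the degree. This suggests that additivity is a far weaker statistical resource than linearity.

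In this paper, we ask whether that remains true once the design is chosen to suit the model. The difficulty is that units share neighbors, so their exposures cannot be assigned separately. We find that on every network the best additive design is within a factor $O(\log^2D)$ of the best linear-in-means design, where $D$ is the largest degree. The factor is necessary on some networks, and we determine its leading constant for two types of neighbors. We also find the sharp asymptotic cost of each model on its hardest network.

Section~\ref{sec:background} reviews earlier work and sets up the model, and Section~\ref{sec:cost} defines the cost of a design. Section~\ref{sec:transfer} contains the network-by-network comparison. Section~\ref{sec:arcsine} treats the hardest networks and relates the solution to atomic estimators. Proofs are in the appendices.

\section{Background}\label{sec:background}

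\citet{aronow} describe interference through exposure mappings and estimate contrasts by Horvitz--Thompson weighting. \citet{sussman} select among linear unbiased estimators (LUEs) by minimizing the variance integrated over a prior. \citet{kung} develop this criterion for additive exposure models. They introduce atomic LUEs, which have minimal support, and monotonic atomic LUEs, whose support is also a chain in the componentwise order. They leave the choice of design open.

Much of the work on design assumes linearity. \citet{harshaw} choose clusterings for a linear exposure-response model, and \citet{borusyak} jointly optimize a design and an estimator, allowing several linear exposure measures. For clustered populations, \citet{baird} and \citet{cai} optimize the saturations in the two-stage designs of \citet{hudgens}. A second line of work imposes no relation between the potential outcomes at different exposures. It includes the conflict graph design of \citet{conflict} and the minimax theories of \citet{kandiros} and \citet{karwa}. There, exposures outside the estimand carry no information about it.

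Additivity lies between these two settings. To our knowledge, no earlier result compares its optimal designs with those of the linear model. Our transfer theorem accepts any design for the linear model as input. Proposition~\ref{prop:long} shows that unbiased weighting of the exposures in the estimand, under any design, can be exponentially worse than our strategy. We use the integrated criterion throughout, so our bounds are not bounds on the worst-case risks studied in the minimax literature.

Several of our tools are known. The duality in Proposition~\ref{prop:dual} is that of $c$-optimal design \citep{elfving} and of Riesz estimators \citep{riesz}. Lemma~\ref{lem:binomial} is a binomial approximation of the kind developed by \citet{roos}, and Lemma~\ref{lem:ridge} uses the classical device of removing ridge functions one direction at a time \citep{diaconis}. The estimator in Section~\ref{sec:arcsine} rests on the diagonal formula of \citet{owen} for the Shapley value, and \citet{li} use a discrete arcsine law to approximate Shapley values. The contribution of that section is optimality over all designs and all LUEs.

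\subsection{Additive Exposures on a Network}

There are $n$ units, and a design $p$ is a distribution on allocations $\mathbf z\in\{0,1\}^n$. A \emph{network with $K\ge2$ types} gives each unit $i$ disjoint nonempty sets of neighbors $A_{i1},\dots,A_{iK}\subseteq\{1,\dots,n\}$. We drop $i$ when discussing one unit. Write $m_k=|A_k|$, and call $d=\sum_km_k$ the degree. The exposure is $\vec e=(e_1,\dots,e_K)$, where $e_k=\sum_{j\in A_k}z_j$.

\begin{definition}[Outcome models]
An outcome function is \emph{additive} if
\[
Y(\vec e)=\alpha+\sum_{k=1}^K\theta_{k,e_k},\qquad \theta_{k,0}=0.
\]
It is \emph{linear in means} if, in addition, $\theta_{k,j}=(j/m_k)\,\theta_{k,m_k}$ for all $k$ and $j$.
\end{definition}

\noindent Parameters may differ freely between units. As in \citet{kung}, the target is $\theta_{1,m_1}$, averaged over units. Logarithms are natural.

\begin{example}[Neighbors and own treatment]
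Let $A_{i1}$ be the neighbors of $i$ in a graph and let $A_{i2}=\{i\}$. This is the network model of \citet{kung}, and $\theta_{1,m_1}$ is the interference effect.
\end{example}

\begin{example}[Two kinds of ties]
Let $A_{i1}$ consist of $m$ friends and $A_{i2}$ of $m$ coworkers. Comparing universal treatment with no treatment reveals $\theta_{1,m}+\theta_{2,m}$. The task is to separate the two terms, although one unit's friends are another's coworkers.
\end{example}

\section{The Cost of a Design}\label{sec:cost}

A weight $w$ defines an LUE $wY$ for a model if $\E_p[wY]=\theta_{1,m_1}$ for every $Y$ in that model.

\begin{definition}[Cost]
The \emph{cost} $R_i(p)$ is the minimum of $\E_p w^2$ over LUEs for unit $i$ in the additive model, and is infinite if none exists. Put $R(p)=n^{-1}\sum_iR_i(p)$ and $R_*=\inf_pR(p)$. Define $R_i^{\lin}(p)$, $R^{\lin}(p)$ and $R_*^{\lin}$ in the same way for the linear-in-means model.
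\end{definition}

\noindent Clearly $R_i^{\lin}(p)\le R_i(p)$. To connect cost with integrated variance, take priors that have mean zero and are uncorrelated across units, as \citet{kung} do. Let $V_i(\vec e)$ be the prior variance of $Y_i(\vec e)$. The average of unit-level LUEs has integrated variance
\[
\mathrm{IVAR}=\frac1{n^2}\sum_i\Big(\E_p[w_i^2V_i]-\V\big(\theta^{(i)}_{1,m_1}\big)\Big).
\]
If $\underline v\le V_i\le\overline v$, its minimum over LUEs therefore satisfies
\[
\underline v\,R(p)-4\overline v\ \le\ n\,\mathrm{IVAR}\ \le\ \overline v\,R(p).
\]
Both priors used to build estimators in their simulations have $1\le V_i\le9$. When only the baselines are uncertain, with variance one, the minimum is exactly $R(p)/n$.

\begin{proposition}\label{prop:dual}
The cost $R_i(p)$ is the least $C$ such that $\theta_{1,m_1}^2\le C\,\E_pY^2$ for all additive $Y$. The same holds for $R_i^{\lin}(p)$ and linear-in-means $Y$. Neither cost changes if weights may depend on the whole allocation and on auxiliary randomness.
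\end{proposition}

\begin{exone}
Under the Bernoulli$(1/2)$ design, the weight $4(e_1-m_1/2)$ gives $R_i^{\lin}\le4m_1$. Proposition~\ref{prop:dual} with $Y=\mathbb I\{e_1=m_1\}-\mathbb I\{e_1=0\}$ gives $R_i\ge2^{m_1+1}$.
\end{exone}

\section{Transferring Designs Between the Models}\label{sec:transfer}

We now convert a design for the linear model into a design for the additive model by adding a second stage of randomization.

\begin{definition}[Blurred design]
Let $\nu$ be a distribution on $[0,1]^2$. The design $p^\nu$ draws $\mathbf s\sim p$ and, independently, $(t_1,t_0)\sim\nu$. It then treats each unit $j$ independently with probability $t_{s_j}$.
\end{definition}

\begin{theorem}[Transfer]\label{thm:transfer}
For all $K,D\ge2$ there is a distribution $\nu$, depending only on $K$ and $D$, such that the following holds for every network with $K$ types and degrees at most $D$, every design $p$ and every unit $i$.
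\begin{enumerate}
\item[(a)] $R_i(p^\nu)\le C_K\log^2D\cdot R_i^{\lin}(p)$, where $C_K$ depends only on $K$.
\item[(b)] If $K=2$, then $R_i(p^\nu)\le(1+o(1))\log^2D\cdot R_i^{\lin}(p)$, where the $o(1)$ term depends only on $D$ and tends to zero as $D\to\infty$.
\end{enumerate}
\end{theorem}

\noindent The distribution $\nu$ picks a scale $r$ that is roughly log-uniform between $1/D$ and $1$, and places $(t_1,t_0)$ within about $r$ of $(0,0)$ or $(1,1)$. In the first case it treats a sparse random set tilted by $\mathbf s$, and in the second it leaves such a set untreated.

The proof (Appendix~\ref{app:transfer}) fixes $\mathbf s$ and views the expected outcome as a function of $(t_1,t_0)$. Integrating its $t_1$-derivative along the diagonal recovers the effect that $\mathbf s$ would have if the responses were linear. For an arbitrary outcome function, estimating that derivative inflates the weights by about $\sqrt D$. Under additivity, the expected outcome is close to a sum of $K$ functions, each constant along one direction. This allows the derivative to be recovered at constant cost on each of about $\log D$ scales.

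\subsection{The Logarithm Is Necessary}

The next result shows that no other way of choosing the design avoids this loss. The out-degree of a unit is the number of units that have it as a neighbor.

\begin{theorem}\label{thm:lower}
Fix $K\ge2$. As $D\to\infty$, there are networks with $K$ types, and with all degrees and out-degrees at most $D$, on which
\[
R_*\ge(1-o(1))\log^2D\cdot R_*^{\lin}.
\]
Hence the supremum of $R_*/R_*^{\lin}$ over networks with degrees at most $D$ has order $\log^2D$, and it equals $(1+o(1))\log^2D$ when $K=2$.
\end{theorem}

\noindent In these networks (Appendix~\ref{app:lower}), friends lean toward one group and coworkers toward another, by a small margin $\epsilon$. The linear model extrapolates from this difference with weights of size $1/\epsilon$. In the additive model, an estimator must pass from $e_1=m_1$ to $e_1=0$ through exposures that actually occur. In those exposures the two counts are typically within a ratio $1+O(\epsilon)$ until they become small, so about $\epsilon^{-1}\log D$ steps are needed.

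\subsection{Computing a Nearly Optimal Design}

Minimizing $R(p)$ is a problem with $2^n$ unknowns, but the linear cost depends only on second moments. Let $U_i$ be the $n\times K$ matrix with columns $\mathbf 1_{A_{ik}}/|A_{ik}|$. For an $n\times n$ correlation matrix $\Sigma$, set
\[
g_i(\Sigma)=\min_{b\in\mathbb R^K,\ b_1=1}\tfrac14\,b^TU_i^T\Sigma U_ib,
\qquad
S=\min_\Sigma\frac1n\sum_i\frac1{g_i(\Sigma)}.
\]

\begin{corollary}\label{cor:sdp}
The value $S$ is that of a semidefinite program of polynomial size. Let $\Sigma$ solve it, and let $p$ treat the units at which an $\mathcal N(0,\Sigma)$ vector is positive. Then
\[
S\le R_*\le R(p^\nu)\le\tfrac\pi2\,C_K\log^2D\cdot S.
\]
\end{corollary}

\noindent The rounding step and its factor $\pi/2$ are due to \citet{nesterov}. Theorem~\ref{thm:transfer} extends the guarantee to arbitrary additive responses.

\section{The Hardest Networks}\label{sec:arcsine}

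We next ask how large the optimal cost itself can be. The answer comes from a design that does not use the network.

\begin{definition}[Arcsine design]
Let $0<\beta<1$. With probability $\beta/2$ each, $p_\beta$ treats everyone or no one. Otherwise it draws $q$ with density $1/(\pi\sqrt{q(1-q)})$ and treats units independently with probability $q$.
\end{definition}

\noindent For a given unit, put $\gamma=m_1/d$ and $h=m_1(d-m_1)/d$. We use the weights $2\gamma/\beta$ and $-2\gamma/\beta$ in the first two branches, and in the third we use
\begin{equation}\label{eq:weight}
w=\frac{\pi\,\big(e_1-\gamma\sum_ke_k\big)}{(1-\beta)\sqrt{q(1-q)}}.
\end{equation}

\begin{theorem}\label{thm:arcsine}
On every network these weights define an LUE, and
\[
R_i(p_\beta)\le\frac{\pi^2h}{1-\beta}+\frac4\beta.
\]
Let $W$ and $W^{\lin}$ be the suprema of $R_*$ and $R_*^{\lin}$ over networks in which every unit has sizes $m_1,\dots,m_K$. With $m=\min_km_k$,
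\[
\Big(\pi-\frac3{\sqrt m}\Big)\sqrt h\le\sqrt W\le\pi\sqrt h+2,
\qquad
2\sqrt h\le\sqrt{W^{\lin}}\le2\sqrt h+2.
\]
In particular, $W/W^{\lin}\to\pi^2/4$ as $m\to\infty$, uniformly in $K$.
\end{theorem}

\begin{exone}
Here $h<1$. Taking $\beta=2/(\pi+2)$ gives $R_i<(\pi+2)^2<27$ for every unit of every graph. With eight neighbors, the Bernoulli design already has cost at least $512$.
\end{exone}

\begin{extwo}
Here $h=m/2$, so $W\sim\pi^2m/2$ and $W^{\lin}\sim2m$.
\end{extwo}

\subsection{Relation to Atomic Estimators}

Let $HT_{\vec e}$ be the Horvitz--Thompson estimator of $Y(\vec e)$. Switching on a unit's $d$ neighbors in some order traces a monotone path of exposures. Its \emph{path estimator} is the sum of $HT_{\text{after}}-HT_{\text{before}}$ over the steps that increase $e_1$. The expectations telescope, so this is an LUE. Each step of the path introduces a new parameter, so it is the only LUE supported on the path. It is therefore a monotonic atomic LUE.

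\begin{proposition}\label{prop:shapley}
Replace the weights of Theorem~\ref{thm:arcsine} by their conditional mean given $\vec e$. The resulting LUE is the average of the path estimators over all $d!$ orders. Even if additivity fails, its expectation is the sum of the Shapley values of the neighbors in $A_1$.
\end{proposition}

\noindent Path estimators can be longer than the $2K$ terms suggested in Section~5 of \citet{kung}. In Example~2, a staircase path gives $2m$ terms. Such long chains turn out to be necessary.

\begin{proposition}\label{prop:long}
For each $m$ there is a network as in Example~2 on which, for every design and all LUEs $w_iY_i$, the following hold.
\begin{enumerate}
\item[(a)] If every $w_i$ vanishes when $0<e_1<m$, then $n^{-1}\sum_i\E w_i^2\ge\exp(m/4)/3$.
\item[(b)] If $\E|w_i|\le\ell$ for all $i$, then $n^{-1}\sum_i\E w_i^2\ge\exp\big(m/(4\ell^2)\big)/12$.
\end{enumerate}
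\end{proposition}

\noindent For $K=2$, regard exposures as edges between the levels of the two components. Unbiasedness says that the coefficients of the terms $HT_{\vec e}$ form a unit flow from level $m_1$ to level $0$ of the first component. Atomic LUEs are thus simple paths in this bipartite graph, with coefficients $\pm1$. Part (b) covers every convex combination of atomic LUEs with at most $\ell$ terms. Such a combination can reach cost $O(m)$ only if $\ell$ is at least of order $\sqrt{m/\log m}$.

\section{Discussion}

Once the design is optimized, most of the precision offered by the linear-in-means model is already offered by additivity. What remains is a factor of order at most $\log^2D$ on any given network, and asymptotically $\pi^2/4$ between the hardest networks. Intermediate exposures make this possible, provided the design makes them occur in overlapping chains.

The criterion matters for these conclusions. It treats outcomes, after subtracting prior means, as uncorrelated across units. Our designs use a random saturation shared by all units, so an error common to all prior means does not average out. If the network splits into separate clusters of size at most $c$, the design can be run independently in each without changing any $R_i$. The ordinary randomization variance is then at most $cR(p)/n$ for all additive outcomes bounded by one, by the Cauchy--Schwarz inequality within clusters. We do not claim that this worst-case bound is optimal.

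Our constant $C_K$ grows exponentially in $K$, and we do not know its true growth. We also use disjointness of each unit's neighbor sets, and overlapping types would need a further argument.

\appendix

\section{Duality}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Any unbiased weight, whatever it depends on, satisfies $\theta_{1,m_1}^2\le\E w^2\,\E Y^2$. Conversely, suppose the stated inequality holds with a finite $C$. Then $Y\mapsto\theta_{1,m_1}$ is a well-defined linear functional of norm at most $\sqrt C$ on the image of the model in $L^2(p)$. Its Riesz representer is an unbiased weight that depends only on $\vec e$ and has $\E w^2\le C$.
\end{proof}

\noindent Suppose all units have the same sizes $m_1,\dots,m_K$. Applying the proposition with one additive $Y$ for all units, and using the convexity of $1/x$, gives
\begin{equation}\label{eq:test}
R_*\ \ge\ \theta_{1,m_1}^2\Big/\max_{\mathbf z}\frac1n\sum_iY(\vec e_i(\mathbf z))^2.
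\end{equation}
If $Y$ is linear in means, the same bound holds for $R_*^{\lin}$.

\section{The Transfer Theorem}\label{app:transfer}

\subsection{Notation and Lemmas}

Fix a unit, an additive $Y$ and an allocation $\mathbf s$, and let $a_k=e_k(\mathbf s)/m_k$. For $t=(t_1,t_0)$, let $\E_t$ refer to independent treatments with probabilities $t_{s_j}$. Write $\bar q=(q,q)$, and define
\begin{gather*}
N(t)=(\E_tY^2)^{1/2},\qquad x_k(t)=a_kt_1+(1-a_k)t_0,\qquad B_k(q)=\E_{\bar q}\,\theta_{k,e_k},\\
F(t)=\alpha+\sum_kB_k(x_k(t)),\qquad G(q)=\frac{\partial F}{\partial t_1}(\bar q)=\sum_ka_kB_k'(q).
\end{gather*}
Each $B_k$ is a polynomial with $B_k(0)=0$ and $B_k(1)=\theta_{k,m_k}$. Also $F(\bar q)=\E_{\bar q}Y$, so $|F(\bar q)|\le N(\bar q)$.

For a quantity $X$, write $X\lhd M$ if $|X|\le\int N\,d\mu$ for a measure $\mu$ on $[0,1]^2$ that has mass at most $M$ and \emph{does not depend on the network, the unit, $Y$ or $\mathbf s$}. Such bounds can be added. If $\nu$ is $\mu$ normalized to mass one, the Cauchy--Schwarz inequality gives, for every $p$,
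\begin{equation}\label{eq:cs}
\E_{\mathbf s\sim p}X^2\le M^2\,\E_{p^\nu}Y^2.
\end{equation}
Constants denoted by $C$ depend only on their subscripts and may change between lines.

The counts $e_k$ are independent under $\E_{\bar q}$, so differentiating the binomial probabilities gives
\begin{equation}\label{eq:score}
B_k'(q)=\frac{\E_{\bar q}[Y\,(e_k-m_kq)]}{q(1-q)}.
\end{equation}
Hence $|G(q)|$ and $|B_1'(q)|$ are at most $N(\bar q)\sqrt{D/(q(1-q))}$, and
\begin{equation}\label{eq:end}
\int_0^{1/D}|G|\lhd3,\qquad\int_0^{1/D}|B_1'|\lhd3.
\end{equation}

\begin{lemma}\label{lem:binomial}
If $t\in[0,r]^2$ with $r<1$, then
\[
|F(t)|\le N(t)+\sqrt{\frac r{1-r}}\ \sum_kN\big(\overline{x_k(t)}\big).
\]
\end{lemma}

\begin{proof}
Fix $k$, and put $m=m_k$ and $x=x_k(t)$. We compare $\E_t\theta_{k,e_k}$ with $B_k(x)$. They agree if $x=0$, so assume $x>0$. Let $\tau_1,\dots,\tau_m$ be the treatment probabilities in $A_k$, and set
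\[
\delta_j=\frac{\tau_j-x}{\sqrt{x(1-x)}},\qquad\xi_j=\frac{z_j-x}{\sqrt{x(1-x)}}.
\]
Then $\sum_j\delta_j=0$ and $m^{-1}\sum_j\delta_j^2\le(rx-x^2)/(x(1-x))\le r$.

The likelihood ratio of these treatments against Bernoulli$(x)$ treatments is $\prod_j(1+\delta_j\xi_j)$. The likelihood ratio of their sum is the average of this product over permutations of the $z_j$. Products of the $\xi_j$ over distinct subsets are orthonormal under Bernoulli$(x)$ treatments. So the $\chi^2$ divergence of the law of $e_k$ from Binomial$(m,x)$ satisfies
\[
1+\chi^2=\sum_{l=0}^m\sigma_l^2\Big/\binom ml,\qquad\text{where }\prod_j(1+\delta_j\zeta)=\sum_l\sigma_l\zeta^l.
\]
For complex $\zeta$, the arithmetic--geometric mean inequality and $\sum_j\delta_j=0$ give $\prod_j|1+\delta_j\zeta|^2\le(1+r|\zeta|^2)^m$. Averaging over the circle $|\zeta|^2=y$ yields
\[
\sum_l\sigma_l^2y^l\le\sum_l\binom mlr^ly^l.
\]
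Since $\int_0^\infty(m+1)y^l(1+y)^{-m-2}dy=1/\binom ml$, integrating gives $1+\chi^2\le1/(1-r)$.

It follows that $|\E_t\theta_{k,e_k}-B_k(x)|^2\le\frac r{1-r}\V_{\bar x}(\theta_{k,e_k})$. By independence of the components, this variance is at most $N(\bar x)^2$. Summing over $k$ and using $|\E_tY|\le N(t)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $0<\rho\le1/12$ and $0<r\le1$. Let $\varphi$ be a $(1/\rho)$-Lipschitz function supported in $[\rho,2/3]$, with $|\varphi|\le1$. Then
\[
\int\varphi(q/r)\,G(q)\,dq\lhd C_{K,\rho},
\]
with a measure that depends only on $K$, $\rho$ and $r$.
\end{lemma}

\begin{proof}
Put $F_r(t)=F(rt)$ and $Q=[0,3/4]^2$. The integral equals $\int\varphi(q)\,\partial_{t_1}F_r(\bar q)\,dq$. The function $F_r$ is a sum of $K$ polynomials, of which the $k$th is constant along $u_k=(1-a_k,-a_k)$. Let $\psi$ be the triangular probability density on $[-\rho/K,\rho/K]$, and let
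\[
T_kH(t)=\int H(t+yu_k)\,\psi(y)\,dy.
\]
These operators commute, and $T_k$ fixes the $k$th summand. Thus $\prod_k(I-T_k)F_r=0$. Expanding the product writes $F_r$ as a signed sum of $2^K-1$ terms $T_kH$. In each, $H$ is obtained from $F_r$ by applying at most $K-1$ of the operators.

Because $(1,0)=u_k+a_k(1,1)$, integration by parts gives
\[
\int\varphi(q)\,\partial_{t_1}T_kH(\bar q)\,dq
=-\iint\big[\varphi(q)\psi'(y)+a_k\varphi'(q)\psi(y)\big]H(\bar q+yu_k)\,dy\,dq.
\]
The bracket is bounded by $C_{K,\rho}$, and the map $(q,y)\mapsto\bar q+yu_k$ preserves area. The function $H$ is an average of translates of $F_r$, and every resulting argument of $F_r$ is within $\rho$ of $\bar q$ in each coordinate, hence in $Q$. So each term is at most $C_{K,\rho}\int_Q|F_r|$ in absolute value.

Finally, the image of Lebesgue measure on $Q$ under $x_k$ has density at most $(3/4)/\max(a_k,1-a_k)\le3/2$. Lemma~\ref{lem:binomial} therefore gives
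\[
\int_Q|F_r|\le\int_QN(rt)\,dt+\frac{3\sqrt3K}2\int_0^{3/4}N(r\bar q)\,dq.\qedhere
\]
\end{proof}

Let $\omega$ equal $1$ on $[0,1/3]$, equal $0$ on $[2/3,\infty)$, and be linear in between. Then $\omega(q)+\omega(1-q)=1$ on $[0,1]$. For $0<c\le1$, the function
\[
\varphi_c(q)=\omega(q)-\omega(q/c)
\]
takes values in $[0,1]$, is supported in $[c/3,2/3]$, and is $(3/c)$-Lipschitz. Lemma~\ref{lem:ridge} applies to it with any $\rho\le c/12$.

Replacing $Y(\vec e)$ by $Y(m_1-e_1,\dots,m_K-e_K)$ replaces $N(t)$ by $N(\bar1-t)$ and $B_k'(q)$ by $-B_k'(1-q)$. So each bound below for an integral against $\omega(q)$ also holds against $\omega(1-q)$, with the reflected measure.

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(a)]
With $J=\lceil\log_2D\rceil$,
\[
\omega(q)=\sum_{j=0}^{J-1}\varphi_{1/2}(2^jq)+\omega(2^Jq).
\]
The last term is supported in $[0,1/D]$. Lemma~\ref{lem:ridge} and \eqref{eq:end} give $\int\omega G\lhd C_K\log D$. Add the reflected bound and use $|\alpha|=N(\bar0)$ to obtain
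\[
Y^{\lin}(\mathbf s):=\alpha+\sum_ka_k\theta_{k,m_k}=\alpha+\int_0^1G\ \lhd\ C_K\log D.
\]
The function $Y^{\lin}$ is linear in means and has the same $\theta_{1,m_1}$ as $Y$. We may assume $R_i^{\lin}(p)<\infty$. By Proposition~\ref{prop:dual} and \eqref{eq:cs},
\[
\theta_{1,m_1}^2\le R_i^{\lin}(p)\,\E_p(Y^{\lin})^2\le C_K\log^2D\cdot R_i^{\lin}(p)\,\E_{p^\nu}Y^2.
\]
This holds for every additive $Y$, so Proposition~\ref{prop:dual} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(b)]
Fix $0<\eta<1/2$. We will show that
\begin{equation}\label{eq:goal}
(a_1-a_2)\,\theta_{1,m_1}\ \lhd\ M:=\frac{\log D}{1-2\eta}+C_\eta.
\end{equation}
Proposition~\ref{prop:dual}, applied to $e_1/m_1-e_2/m_2$, gives $R_i^{\lin}(p)\ge1/\E_p(a_1-a_2)^2$. Together with \eqref{eq:cs} and \eqref{eq:goal}, this yields $R_i(p^\nu)\le M^2R_i^{\lin}(p)$. Letting $\eta\to0$ slowly enough with $D$ then proves (b), and this choice of $\nu$ also satisfies (a).

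To prove \eqref{eq:goal}, we may assume $a_1\ne a_2$. Let $v=(1-\eta,\eta)$, $v'=(\eta,1-\eta)$ and $b_k=\eta+(1-2\eta)a_k$. Then $x_k(v)=b_k$ and $x_k(v')=1-b_k$. Put $c_+=b_1(1-b_2)$ and $c_-=b_2(1-b_1)$, which lie in $[\eta^2,1]$. The logit function has derivative at least $4$, so $\lambda=\log(c_+/c_-)$ satisfies
\begin{equation}\label{eq:logit}
|\lambda|\ge4(1-2\eta)\,|a_1-a_2|.
\end{equation}
The points $r(1-b_2)v$ and $rb_2v'$ have the same value of $x_2$, and hence
\[
F\big(r(1-b_2)v\big)-F(rb_2v')=B_1(c_+r)-B_1(c_-r).
\]
Let $L$ be the integral of this expression against $\varphi_{1/D}(r)\,dr/r$.

\emph{Bounding $L$.} Rescaling $r$ in each term on the left gives
\[
|L|\le\int_{\eta/(3D)}^{2/3}\big(|F(rv)|+|F(rv')|\big)\frac{dr}r.
\]
Apply Lemma~\ref{lem:binomial}. The terms $N(rv)$ and $N(rv')$ carry total mass $2\log(2D/\eta)$. Each of the four other terms is, for some $b\in[\eta,1]$, at most
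\[
\int_0^{2/3}\sqrt{3r}\,N(b\bar r)\frac{dr}r\le\sqrt{3/\eta}\int_0^{2/3}N(\bar q)\frac{dq}{\sqrt q}.
\]
Therefore $L\lhd2\log D+C_\eta$.

\emph{Comparing $L$ with the target.} Writing $B_1(c_+r)-B_1(c_-r)=\int_{c_-}^{c_+}rB_1'(cr)\,dc$ gives
\[
\frac L\lambda=\frac1\lambda\int_{c_-}^{c_+}\Big(\int\varphi_{1/D}(q/c)\,B_1'(q)\,dq\Big)\frac{dc}c.
\]
This is an average of the inner integrals over values $c\in[\eta^2,1]$. For each such $c$,
\[
\omega(q)-\varphi_{1/D}(q/c)=\varphi_c(q)+\omega(Dq/c).
\]
The last term is supported in $[0,1/D]$ and is handled by \eqref{eq:end}. For the first, the identity $(a_1-a_2)B_1'(q)=G(q)-a_2\frac d{dq}F(\bar q)$ gives
\[
(a_1-a_2)\int\varphi_cB_1'=\int\varphi_cG+a_2\int\varphi_c'(q)F(\bar q)\,dq\ \lhd\ C_\eta.
\]
Here we used Lemma~\ref{lem:ridge} with $\rho=\eta^2/12$ and $r=1$, together with $|\varphi_c'|\le3/\eta^2$. The measure does not depend on $c$. Averaging over $c$ therefore gives
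\[
(a_1-a_2)\Big(\int\omega B_1'-\frac L\lambda\Big)\lhd C_\eta.
\]
With \eqref{eq:logit} and the bound on $L$, we conclude that
\[
(a_1-a_2)\int\omega B_1'\ \lhd\ \frac{\log D}{2(1-2\eta)}+C_\eta.
\]
Adding the reflected bound proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
Let $\iota=(1,0,\dots,0)^T\in\mathbb R^K$. The constraint $1/g_i(\Sigma)\le r_i$ says that
\[
\begin{pmatrix}r_i&\iota^T\\ \iota&U_i^T\Sigma U_i/4\end{pmatrix}
\]
is positive semidefinite, which gives the semidefinite program. For any design $p$, let $\Sigma_p=\E_p(2\mathbf z-\mathbf1)(2\mathbf z-\mathbf1)^T$. The linear-in-means functions with $\theta_{1,m_1}=1$ are $c+(U_ib)^T(\mathbf z-\mathbf1/2)$ with $b_1=1$. By Proposition~\ref{prop:dual}, $R_i^{\lin}(p)\ge1/g_i(\Sigma_p)$, with equality if $\E_p\mathbf z=\mathbf1/2$. Hence $S\le R_*^{\lin}\le R_*$.

For the Gaussian design, $\Sigma_p=(2/\pi)\arcsin\Sigma$ entrywise. The series for $\arcsin$ and the Schur product theorem show that $\Sigma_p-(2/\pi)\Sigma$ is positive semidefinite. Thus $R^{\lin}(p)\le\pi S/2$, and Theorem~\ref{thm:transfer} applies.
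\end{proof}

\section{Networks That Require the Logarithm}\label{app:lower}

All our lower bounds use random \emph{pool networks}. Among the $n$ units, fix at most three disjoint pools of $n_0\ge d$ units each. Prescribe how many members of each $A_k$ come from each pool, and let each unit draw such disjoint sets uniformly and independently. For a vector $t$ with one probability per pool, let $\E_t$ now refer to independent treatments with those probabilities.

\begin{lemma}\label{lem:pool}
Let $g$ be a function of the exposure with $0\le g\le B$. With probability at least $1-\exp(-5n_0)$, every allocation satisfies
\[
\frac1n\sum_ig(\vec e_i(\mathbf z))\le\sup_t\E_tg+B\Big(\frac{d^2}{n_0}+2\sqrt{\frac{n_0}n}\Big).
\]
\end{lemma}

\begin{proof}
Fix the treatments in the pools, and let $t$ list the treated fractions. Sampling neighbors with and without replacement differ by at most $d^2/n_0$ in total variation. So each summand has mean at most $\E_tg+Bd^2/n_0$. By Hoeffding's inequality, the bound fails with probability at most $\exp(-8n_0)$. There are at most $8^{n_0}$ ways to treat the pools.
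\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor D/\log^{10}D\rfloor$, $n_0=D^3$ and $n=n_0\lceil\log^9m\rceil$. Choose an integer $l$ such that $\epsilon=(2l-m)/m\sim1/\log m$. Let $A_1$ have $l$ members in pool 1 and $m-l$ in pool 2, and reverse these numbers for $A_2$. Any remaining sets are singletons from pool 3. For large $D$, the degree $2m+K-2$ is at most $D$. Each pool member's out-degree is binomial with mean at most $D/2$. By Chernoff's bound, all out-degrees are at most $D$ with probability at least $1-3D^3\exp(-D/6)$.

\emph{The linear cost.} For $t_1,t_2\in\{0,1\}$, let $Y^{t_1t_2}$ be the outcome when pools 1 and 2 receive treatments $t_1$ and $t_2$ and no one else is treated. Under linearity,
\[
\theta_{1,m}=\frac{Y^{10}-Y^{01}}{2\epsilon}+\frac{Y^{11}-Y^{00}}2.
\]
Choosing these four allocations with probabilities proportional to the absolute coefficients gives $R_*^{\lin}\le(1+1/\epsilon)^2$.

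\emph{The additive cost.} Put $\kappa=\log^4m$, and on $[0,m]$ define
\[
\phi(u)=\kappa+\min(u,m-u),\qquad f(u)=\int_0^u\frac{dv}{\phi(v)}.
\]
Take $Y=f(e_1)-f(e_2)$, so that $\theta_{1,m}=f(m)=2\log(1+m/(2\kappa))\sim2\log D$.

Given $t$, let $q=(t_1+t_2)/2$ and $q_*=\min(q,1-q)$. The means $\mu_1,\mu_2$ of $e_1,e_2$ are $m(q\pm\epsilon(t_1-t_2)/2)$, and $|t_1-t_2|\le2q_*$. They differ by at most $2\epsilon mq_*$, and $\phi\ge(1-\epsilon)mq_*$ between them. Hence
\[
|f(\mu_1)-f(\mu_2)|\le2\epsilon/(1-\epsilon).
\]
The concave function $\phi$ lies above its chords, and the logarithmic mean is at least the geometric mean. It follows that
\[
|f(u)-f(\mu_k)|\le\frac{|u-\mu_k|}{\sqrt{\phi(u)\phi(\mu_k)}}.
\]
Since $\phi\ge\kappa$ and $\V_t(e_k)\le\min(\mu_k,m-\mu_k)\le\phi(\mu_k)$, we get $\E_t(f(e_k)-f(\mu_k))^2\le1/\kappa$. Uniformly in $t$,
\[
(\E_tY^2)^{1/2}\le\frac{2\epsilon}{1-\epsilon}+\frac2{\sqrt\kappa}=(2+o(1))\,\epsilon.
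\]
Apply Lemma~\ref{lem:pool} to $g=Y^2\le f(m)^2$. Its error term is $O(\log^{-5/2}m)=o(\epsilon^2)$. So some network meets both degree bounds and, by \eqref{eq:test}, has $R_*\ge(1-o(1))\epsilon^{-2}\log^2D$. Comparing the two costs proves the first claim. The second follows from Theorem~\ref{thm:transfer}.
\end{proof}

\section{The Arcsine Design}

\begin{proof}[Proof of Theorem~\ref{thm:arcsine}]
\emph{Upper bounds.} We have
\[
e_1-\gamma\sum_ke_k=(e_1-m_1q)-\gamma\sum_k(e_k-m_kq).
\]
Given $q$, this has mean zero and variance $hq(1-q)$. By \eqref{eq:score} and \eqref{eq:weight}, the third branch contributes
\[
\int_0^1\Big(B_1'-\gamma\sum_kB_k'\Big)=\theta_{1,m_1}-\gamma\sum_k\theta_{k,m_k}
\]
to $\E[wY]$. The first two branches contribute $\gamma\sum_k\theta_{k,m_k}$. Thus $w$ is unbiased, and $\E w^2=\pi^2h/(1-\beta)+4\gamma^2/\beta$. Minimizing over $\beta$ gives $\sqrt W\le\pi\sqrt h+2$.

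In the linear model the $B_k'$ are constant. We may then fix $q=1/2$ in the third branch and use the weight $4(e_1-\gamma\sum_ke_k)/(1-\beta)$. This replaces $\pi^2$ by $4$.

\emph{Lower bounds.} Use one pool, and let $n_0\to\infty$ and $n/n_0\to\infty$. Lemma~\ref{lem:pool} and \eqref{eq:test} give $W\ge\theta_{1,m_1}^2/\sup_q\E_qY^2$ for additive $Y$, and likewise for $W^{\lin}$. The linear function $e_1/m_1-\sum_{k\ge2}e_k/(d-m_1)$ has second moment $q(1-q)/h$. Therefore $W^{\lin}\ge4h$.

For $W$, we use a discrete version of the arcsine transformation,
\[
f(j)=\sum_{l=1}^j\frac1{\sqrt{l(m+1-l)}},\qquad0\le j\le m.
\]
If $X$ is Binomial$(m,q)$, the Efron--Stein inequality gives
\begin{align*}
\V f(X)&\le m\sum_{j=0}^{m-1}\binom{m-1}j\frac{q^{j+1}(1-q)^{m-j}}{(j+1)(m-j)}\\
&=\frac1{m+1}\sum_{j=0}^{m-1}\binom{m+1}{j+1}q^{j+1}(1-q)^{m-j}\le\frac1m.
\end{align*}
Let $f_k(e_k)$ be the average of $f(\sum_{j\in T}z_j)$ over the $m$-element subsets $T$ of $A_k$. Its mean is $\E f(X)$ for every $k$. A $U$-statistic of order $m$ in $m_k$ independent, identically distributed observations has at most $m/m_k$ times the variance of its kernel \citep{hoeffding}. So $\V f_k(e_k)\le1/m_k$. Consequently
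\[
Y=f_1(e_1)-\sum_{k\ge2}\frac{m_k}{d-m_1}f_k(e_k)
\]
has mean zero, $\E_qY^2\le1/m_1+1/(d-m_1)=1/h$, and $\theta_{1,m_1}=f(m)$. Thus $\sqrt W\ge f(m)\sqrt h$.

Apply the trapezoidal rule to the convex function $(x(1-x))^{-1/2}$ with nodes $l/(m+1)$, $1\le l\le m$. It overestimates the integral, so
\[
f(m)-m^{-1/2}\ge\pi-4\arctan(m^{-1/2}).
\]
Hence $f(m)\ge\pi-3/\sqrt m$. The limit $\pi^2/4$ follows because $h\ge m/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shapley}]
Let $Y$ be any function of the $d$ neighbors' treatments. The Shapley value $\mathrm{Sh}_j$ is the mean change in $Y$ when $j$ is switched on in a uniformly random order. These values sum to $Y(\mathbf1)-Y(\mathbf0)$. Generating the order by independent uniform arrival times gives Owen's formula,
\[
\mathrm{Sh}_j=\int_0^1\frac{\E_q[Y\,(z_j-q)]}{q(1-q)}\,dq.
\]
The unbiasedness calculation above now gives $\E[wY]=\sum_{j\in A_1}\mathrm{Sh}_j$. Under $p_\beta$, the neighbors' treatments are independent of $w$ given $\vec e$, so conditioning the weight on $\vec e$ preserves this expectation. By definition, the averaged path estimator has the same expectation for every function $Y$ of $\vec e$. Taking $Y$ to be the indicator of one exposure shows that the two weight functions agree.
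\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Use one pool. Under every $\E_q$, Hoeffding's inequality bounds the probability of $|e_1-e_2|\ge\delta m$ by $2\exp(-\delta^2m)$. There are only finitely many such events for $0<\delta\le1$. With $n_0$ and $n/n_0$ large, Lemma~\ref{lem:pool} gives a network on which every design satisfies
\[
\frac1n\sum_iP_i(\delta)\le3\exp(-\delta^2m),\qquad P_i(\delta):=\mathbb P(|e_{i1}-e_{i2}|\ge\delta m),
\]
for all $0<\delta\le1$.

For (a), take $Y=\mathbb I\{e_1=m\}-\mathbb I\{e_2>m/2\}$. If $w_iY\ne0$, then $|e_1-e_2|\ge m/2$. Hence $1=(\E[w_iY])^2\le\E w_i^2\cdot P_i(1/2)$.

For (b), take $Y=(e_1-e_2)/m$. Since $|Y|\le1$, unbiasedness forces $\ell\ge1$. With $\delta=1/(2\ell)$,
\[
1=\E[w_iY]\le\tfrac12+\big(\E w_i^2\cdot P_i(\delta)\big)^{1/2},
\]
so $\E w_i^2\ge1/(4P_i(\delta))$. In both cases, averaging over $i$ and using the convexity of $1/x$ gives the result.
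\end{proof}

\end{document}
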